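# Sample Average Approximation in Sparse Production Networks: Lower Bounds and the Role of Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capacity in a flexible production network can be configured by drawing $T$ demand samples and buying the cheapest profile that meets the fill rate targets on them. By how much does this sample average approximation (SAA) miss the true targets? We study networks of bounded degree whose demands are bounded, have means bounded away from zero, and may be arbitrarily correlated. We measure the demand-weighted fill rate shortfall under the best allocation policy.

The worst-case expected shortfall, over such networks of all sizes, is of exact order $1/\log T$. Geometry improves this rate. It is of order $T^{-1/2}$ on chains, within logarithmic factors of $T^{-1/2}$ on planar networks, and $T^{-1/d+o(1)}$ on lattice networks of dimension $d\ge3$. The lower bounds hold for every fixed target and every optimal SAA solution. With comparable plant costs, a one-pass gradient method attains $O(T^{-1/2})$ on all these networks.

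*Key words:* Production Networks; Capacity Configuration; Sample Average Approximation; Fill Rate Targets

## 1. Introduction

A firm that shares flexible capacity among products must buy that capacity before demand is known. Lyu et al. (2019) characterized the capacity profiles that can meet given fill rate targets, and constructed a randomized priority rule that meets them. They also discussed two ways to choose the profile. The first is SAA, which their rule completes by prescribing an allocation for unsampled scenarios. The second is online gradient descent, introduced to avoid solving a large linear program. Both are justified by letting the sample size grow while the network stays fixed.

A planner has a fixed sample and possibly a very large network. Classical error bounds for SAA require more samples than decision variables. One may hope to do much better in a sparse network, where each plant interacts with only a few products. This leads to our question: **How fast does SAA converge, uniformly over the size of a sparse production network?**

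The table gives the worst-case expected shortfall with $T$ samples. Degrees and demands are bounded, mean demands are bounded below, and correlation is unrestricted.

| Networks | Lower bound | Upper bound |
|---|---|---|
| Long chains | $\Omega(T^{-1/2})$ | $O(T^{-1/2})$ |
| Planar | $\Omega(T^{-1/2})$ | $O(T^{-1/2}\log^{3/2}T)$ |
| Lattices of dimension $d\ge3$ | $T^{-1/d-o(1)}$ | $O((\log T/T)^{1/d})$ |
| All networks of bounded degree | $\Omega(1/\log T)$ | $O(1/\log T)$ |

Our contributions are the following.

(1) We construct networks with at most two plants per product and six products per plant on which SAA has expected shortfall $\Omega(1/\log T)$. No allocation rule can remove this shortfall, even if it knows the true distribution.

(2) We prove a matching upper bound. To guarantee expected shortfall $\epsilon$ on all sparse networks, $\exp(\Theta(1/\epsilon))$ samples are therefore necessary and sufficient.

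(3) We determine the exponent of convergence in every lattice dimension. The square-root rate survives, up to logarithms, in dimensions one and two, and fails from dimension three onward. These lower bounds use networks with only $T^{1+o(1)}$ nodes.

(4) We verify that a standard one-pass gradient method has shortfall and relative excess cost $O(T^{-1/2})$ on the same instances. The gradient approach thus has a statistical advantage over SAA as well as a computational one.

These are worst-case results. The instances in (1) and (3) depend on $T$, have strongly correlated demands, and have nearly equal plant costs. Those in (1) have size exponential in $T$. They do not contradict the consistency of SAA on a fixed network.

Section 2 reviews related work. Section 3 gives the model and a reduction used in both constructions. Section 4 treats general sparse networks, Section 5 the role of dimension, and Section 6 the gradient method. Section 7 concludes. Technical proofs are in the Appendix.

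## 2. Literature Review

Sparse flexibility goes back to the long chain of Jordan and Graves (1995). Later work advocated highly connected sparse designs such as expanders (Chou et al. 2011). Lyu et al. (2019) added capacity decisions and individual fill rate targets, and Jiang et al. (2023) developed a min-max formulation for more general service constraints. These papers take the demand distribution as known.

General SAA theory gives error bounds that grow with the number of variables (Shapiro et al. 2009). Sample bounds have also been derived for particular inventory models (e.g., Cheung and Simchi-Levi 2019). In stochastic convex optimization, Shalev-Shwartz et al. (2009) showed that empirical minimization can fail while gradient methods succeed. Feldman (2016) obtained such a failure in dimension linear in the sample size, and used error-correcting codes to make the losses efficiently computable. Carmon et al. (2023) proved an essentially matching upper bound. Burla and Livni (2026) made every empirical minimizer fail by forcing it to encode the sample.

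These are the closest lower bounds, and we borrow from them the idea of a solution that records the sample. Their losses are convex functions designed for the purpose. Here the loss is a maximum flow in one fixed sparse network, and only the demands are random. This restriction changes the answer: their constant error becomes impossible, and the rates in the table appear instead. We know of no earlier result giving these rates.

Several of our tools are classical. We use the Hadamard and Reed–Muller codes, whose message bits have many disjoint recovery sets (see Katz and Trevisan 2000). Briët et al. (2016) connected such locally decodable codes with slow uniform convergence. Local approximation of matchings in sparse graphs was studied by Nguyen and Onak (2008). Our multiscale bound resembles those for empirical measures (Dudley 1969, Ajtai et al. 1984), which have the same exponents. There $d$ is the dimension of an observation. Here an observation has arbitrarily many coordinates, and $d$ describes the network.

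## 3. Model Formulation and a Reduction

### 3.1. Problem Definition

A bipartite network links a set $\mathcal J$ of plants to a set $\mathcal I$ of $n$ products. Plant $j$ has capacity $S_j$ and unit cost $c_j$. Product $i$ has demand $X_i$ with mean $\mu_i$, and all products have fill rate target $\beta\in(0,1)$. We write $\mu(U)=\sum_{i\in U}\mu_i$, and $|v|$ for the sum of the entries of a nonnegative vector $v$.

An instance is *sparse*, with parameters $\Delta\ge2$ and $b>0$, if every node has between $1$ and $\Delta$ links, and
$$0\le X_i\le1,\qquad \mu_i\ge b,\qquad 1\le c_j\le2 .$$
Implicit constants, and constants named $C$, may depend on $\Delta,b,\beta$ and on the geometric parameters of Section 5. They never depend on $n$ or $T$. We assume $T\ge2$.

Let $f(U|X,S)$ be the maximum flow into a product set $U$. The attainable vectors $y$ of expected service form the polymatroid with rank function $\mathbf E f(\cdot|X,S)$ (Lyu et al. 2019, Theorem 1 and Appendix B). We define the *shortfall* of $S$ by
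$$\varepsilon(S):=\min_{y\text{ attainable}}\frac{\sum_i(\beta\mu_i-y_i)^+}{\mu(\mathcal I)}=\max_{U\subseteq\mathcal I}\frac{\beta\mu(U)-\mathbf E f(U|X,S)}{\mu(\mathcal I)}.\tag{1}$$
The equality is the polymatroid min-max formula of Edmonds (1970). Under every policy, some product misses its target by at least $\varepsilon(S)$. Restoring feasibility takes at least $\varepsilon(S)\mu(\mathcal I)$ further units of capacity.

Given independent samples $X(1),\dots,X(T)$, SAA solves
$$\text{(SAA)}\qquad\min_{S\ge0}\ c\cdot S\quad\text{s.t.}\quad\sum_t y_i(t)\ge\beta\sum_tX_i(t)\quad\forall i\in\mathcal I,$$
where each $y(t)$ must be the service vector of a feasible flow for $(X(t),S)$. This is Problem (P2) of Lyu et al. with $T$ fixed.

**Example 1.** Consider a long chain with unit costs. All products have the same demand, which equals $\beta$ or $1$ with equal probability. Let $\bar X$ and $\mu$ be its sample mean and true mean. Feasibility for (SAA) requires $|S|\ge n\beta\bar X$, and $S_j=\beta\bar X$ is feasible. By (1) with $U=\mathcal I$, every optimal solution has shortfall at least $\beta(\mu-\bar X)^+/\mu$. This has expectation $\Omega(T^{-1/2})$, which gives the first two lower bounds in the table. ■

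### 3.2. Reduction to Full Service

Examples are easier to design when every sampled demand must be served in full. We show how to convert them to any target $\beta$.

A *core* is a network with $n_0$ products and degrees between $1$ and $\Delta_0$, together with plant weights $w_j\in(0,1]$ and a random demand $Y\in\{0,1\}^{n_0}$. For a set $\mathcal Y$ of scenarios, consider
$$(\mathrm C_{\mathcal Y})\qquad\min_{s\ge0}\ w\cdot s\quad\text{s.t. $s$ serves every $Y\in\mathcal Y$ in full.}$$
Call $s$ *proper* if all $s_j\le1$ and the plants of each product have total capacity at least $1$. Let $\mathrm{loss}(s)$ be the expected demand left unserved by a maximum flow for $(Y,s)$.

The *lifted instance* is defined as follows, with $\pi:=\beta/(4\Delta_0)$.

- For each core plant $j$, add a product $j'$ and a plant $j''$. Link $j'$ to both $j$ and $j''$.
- With probability $\pi$ the scenario is *regular*: core products demand $Y$, and added products demand nothing.
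- Otherwise it is a *peak*: core products demand $1/\Delta_0$ each, and added products demand $1/\beta$ each.
- Core plant $j$ costs $1+w_j/(2T)$, and added plants cost $1$.

Multiplying all quantities by $\beta$ gives a sparse instance with $\Delta=\Delta_0+1$ and $b=\beta/(2\Delta_0)$. This does not change shortfalls, so we work in the unscaled units.

**Lemma 1.** *Let $\mathcal Y$ be the set of core scenarios in the sample. Let $\mathcal E$ be an event on which at most $2\pi T$ samples are regular and $(\mathrm C_{\mathcal Y})$ has a proper optimal solution. On $\mathcal E$, the core part $\hat s$ of every optimal solution $\hat S$ of (SAA) is optimal for $(\mathrm C_{\mathcal Y})$. Moreover,*
$$\mathbf E\,\varepsilon(\hat S)\ge\frac{\mathbf E[\mathrm{loss}(\hat s)\mathbf 1_{\mathcal E}]}{Cn_0}-\frac{C}{\sqrt T}.$$

The reason is that all capacity is useful in a peak. SAA therefore places its permitted lost sales in the peaks and serves the regular samples completely. The condition on the number of regular samples holds with probability $1-e^{-\Omega(T)}$, and $2\pi T\le T/2$.

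## 4. General Sparse Networks

**Theorem 1.** *Fix $\beta\in(0,1)$.*

*(i) In every sparse instance, any feasible solution $\hat S$ of (SAA) satisfies $\mathbf E\,\varepsilon(\hat S)=O(1/\log T)$.*

*(ii) For every sufficiently large $T$, there is a sparse instance with $\Delta=6$, $b=\beta/10$, at most two plants per product and $2^{O(T)}$ nodes, in which every choice of an optimal solution of (SAA) satisfies $\mathbf E\,\varepsilon(\hat S)=\Omega(1/\log T)$.*

Both parts reflect the same trade-off. The maximum flow can be approximated within $O(n/k)$ by a sum of terms that each see only $O(k)$ links away. Each term involves $e^{O(k)}$ capacities, so $T$ samples control these terms until $k$ reaches order $\log T$.

Conversely, paths of length $O(\log T)$ allow a scenario to select one of $T$ different pairings of distant plants. Each pair must jointly supply one unit. SAA buys capacity that suits all sampled pairings, but in an unsampled pairing a quarter of the pairs, on average, have none. The construction breaks cost ties at random, so it does not rely on a carefully chosen tie-breaking rule.

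**Remark 1.** Correlation is necessary for this behavior. If product demands are independent, then $\mathbf E\,\varepsilon(\hat S)=O(\sqrt{\log T/T})$ in every sparse instance (Appendix A.2).

## 5. The Role of Dimension

Call a network *$(d,\kappa)$-separable* if, for every integer $v\ge1$, one can delete at most $\kappa nv^{-1/d}$ links so that each remaining component has at most $v$ nodes. Long chains are separable with $d=1$. Planar networks of bounded degree are separable with $d=2$, because deleting $O(n/\sqrt v)$ nodes leaves components of size at most $v$ (Lipton and Tarjan 1980).

A *$d$-dimensional lattice network* has its nodes at points of $\mathbb Z^d$, with a bounded number at each point. Linked nodes are at $\ell_\infty$-distance at most $1$. A randomly shifted partition into cubes of side $k$ cuts each link with probability at most $d/k$. Hence these networks are $(d,\kappa)$-separable for a constant $\kappa$.

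**Theorem 2.** *Fix $\beta\in(0,1)$.*

*(i) In every sparse instance on a $(d,\kappa)$-separable network, any feasible solution of (SAA) satisfies*
$$\mathbf E\,\varepsilon(\hat S)=\begin{cases}O(T^{-1/2}),&1\le d<2,\\ O(T^{-1/2}\log^{3/2}T),&d=2,\\ O\big((\log T/T)^{1/d}\big),&d>2.\end{cases}$$

*(ii) For each integer $d\ge3$ and every sufficiently large $T$, there is a sparse instance on a $d$-dimensional lattice network with $T^{1+o(1)}$ nodes in which every choice of an optimal solution of (SAA) satisfies*
$$\mathbf E\,\varepsilon(\hat S)\ge T^{-1/d}\exp\big(-C\sqrt{\log T}\,\log\log T\big).$$
*The degree bound, the lower bound on mean demands, and the number of nodes per point depend only on $d$ and $\beta$.*

A cube of side $k$ contains about $k^d$ capacities, while about $k^{d-1}$ links cross it. Flexibility at this scale is therefore worth at most order $1/k$ per product, and about $k^d$ samples suffice to estimate its value. Summing over scales gives part (i).

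Part (ii) shows that SAA can use nearly the whole volume to record the sample, and then lose demand on nearly the whole cross-section. The capacities store one bit for each of $k^{d-o(1)}$ scenarios, indicating whether it was sampled. These bits are stored in a locally decodable code. A scenario routes its demand along disjoint paths that recover its own bit $k^{d-1-o(1)}$ times, and loses one unit each time the bit is zero. The shortfall is thus $k^{-1-o(1)}$ with $k^{d-o(1)}$ samples.

## 6. Comparison with Online Gradient Descent

The slow rates are caused by SAA and not by a lack of information in the sample. To show this, we use a single-loop version of the primal-dual method of Lyu et al. Its analysis follows standard stochastic saddle-point arguments (Zinkevich 2003, Nemirovski et al. 2009).

**Algorithm 1.** Set $\Lambda=4/((1-\beta)b)$, $S(1)=0$ and $\lambda(1)=0$. For $t=1,\dots,T$:

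1. Maximize $\lambda(t)\cdot y$ over feasible flows for $(X(t),S(t))$, using a fixed tie-breaking rule. Let $y(t)$ be the service vector, and let $q(t)\in[0,\Lambda]^{\mathcal J}$ be optimal dual prices of the capacities.
2. Set $S(t+1)=S(t)-(c-q(t))/\sqrt T$, clipped to $[0,\Delta]^{\mathcal J}$.
3. Set $\lambda(t+1)=\lambda(t)+(\beta X(t)-y(t))/\sqrt T$, clipped to $[0,\Lambda]^{\mathcal I}$.

Return $\bar S=\frac1T\sum_{t=1}^TS(t)$.

**Proposition 1.** *Let $\mathrm{OPT}$ be the least cost of meeting the true targets. In every sparse instance,*
$$\mathbf E\,\varepsilon(\bar S)=O(T^{-1/2})\qquad\text{and}\qquad\mathbf E[c\cdot\bar S]\le\big(1+O(T^{-1/2})\big)\mathrm{OPT}.$$

Thus $O(\epsilon^{-2})$ samples suffice for Algorithm 1. The same worst-case shortfall guarantee for SAA takes $\epsilon^{-d+o(1)}$ samples on lattices of dimension $d\ge3$, and $\exp(\Theta(1/\epsilon))$ samples on general sparse networks.

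## 7. Conclusion

With bounded demands and means bounded below, sparsity makes SAA consistent uniformly in network size, but only at rate $1/\log T$. Chains and planar networks enjoy the square-root rate up to logarithms. In dimension $d\ge3$, the exponent is $1/d$.

We have not closed the logarithmic gap in dimension two or the $T^{o(1)}$ gap in higher dimensions. We also do not know whether the rate $1/\log T$ can occur in networks of size polynomial in $T$.

## Appendix. Technical Proofs

### A.1. Proof of Lemma 1

Work on $\mathcal E$, and let $s^\circ$ be a proper optimal solution of $(\mathrm C_{\mathcal Y})$. Let $T_r$ and $T_p$ count the regular and peak samples. Then $T_p\ge T/2$ and $T_r/T_p\le\beta/\Delta_0$. Let $A$ be the total demand in the regular samples, let $P$ be the total demand in one peak, and put
$$N:=\beta P-(1-\beta)A/T_p .$$

*A lower bound on cost.* Let $S$ be feasible for (SAA), with core part $s$. Let $u$ be the total demand left unserved by maximum flows in the regular samples. Summing the fill rate constraints gives
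$$\beta(A+T_pP)\le A-u+T_p|S|,$$
so $|S|\ge N+u/T$. Adding at most $u$ units to $s$ makes it feasible for $(\mathrm C_{\mathcal Y})$, so $w\cdot s\ge w\cdot s^\circ-u$. Therefore
$$c\cdot S=|S|+\frac{w\cdot s}{2T}\ge N+\frac{w\cdot s^\circ}{2T}+\frac u{2T}.\tag{2}$$

*A plan attaining the bound.* Install $s^\circ$ and serve the regular samples in full. If core product $i$ has demand in $n_i$ regular samples, give it
$$\frac\beta{\Delta_0}-(1-\beta)\frac{n_i}{T_p}\in\Big[0,\frac1{\Delta_0}\Big]$$
in each peak. This is possible because each plant $j$ can offer $s_j^\circ/\Delta_0$ to each of its core products, and $s^\circ$ is proper.

Send the remaining capacity $r_j\in[0,1]$ of plant $j$ to product $j'$, and install $1-r_j$ at $j''$. Then $j'$ receives one unit per peak. Every fill rate constraint is tight, and all capacity is used in every peak. Hence this plan has total capacity $N$ and cost $N+w\cdot s^\circ/(2T)$.

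By (2), every optimal solution has $u=0$. Its core part is then feasible for $(\mathrm C_{\mathcal Y})$, and equality of costs forces $w\cdot\hat s=w\cdot s^\circ$ and $|\hat S|=N$.

*The true shortfall.* Expected total service under $\hat S$ is at most $\pi(\mathbf E|Y|-\mathrm{loss}(\hat s))+(1-\pi)N$. Also $\mu(\mathcal I)=\pi\mathbf E|Y|+(1-\pi)P$. Taking $U=\mathcal I$ in (1) gives
$$\mu(\mathcal I)\,\varepsilon(\hat S)\ge\pi\,\mathrm{loss}(\hat s)-\frac{1-\beta}{T_p}\Big(\pi T_p\,\mathbf E|Y|-(1-\pi)A\Big).$$
Without conditioning on $\mathcal E$, the expression in parentheses is a sum of $T$ independent mean-zero terms, each bounded by $n_0$. Its expected absolute value is at most $n_0\sqrt T$. Multiply the inequality by $\mathbf 1_{\mathcal E}$ and take expectations. The result follows from $T_p\ge T/2$ on $\mathcal E$, $\varepsilon\ge0$, and $\mu(\mathcal I)=\Theta(n_0)$. ■

### A.2. Uniform Deviations

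For $\theta\in[0,1]^{\mathcal I\cup\mathcal J}$, let $W(\theta,X)$ be the maximum flow with capacities $\Delta\theta_j$ and demands $\theta_iX_i$. No plant can use more than $\Delta$ units, so every $f(U|\cdot,S)$ is of this form. For a function $g(\theta,X)$, write
$$\mathrm{Dev}(g):=\mathbf E\sup_\theta\Big|\frac1T\sum_tg(\theta,X(t))-\mathbf Eg(\theta,X)\Big|.$$
This quantity is subadditive in $g$.

If $\hat S$ is feasible for (SAA), the sample average of $f(U|X,\hat S)$ is at least $\beta$ times the average sampled demand of $U$. Each sample mean has expected error at most $T^{-1/2}$. By (1),
$$\mathbf E\,\varepsilon(\hat S)\le\frac{\mathrm{Dev}(W)}{bn}+\frac1{b\sqrt T}.\tag{3}$$

**Lemma 2.** *Suppose $|g|\le a$, that $g$ depends on at most $p$ coordinates of $\theta$, and that $g$ is $aL$-Lipschitz in $\theta$ for the $\ell_\infty$-norm, where $p\ge1$ and $L\ge2$. Then $\mathrm{Dev}(g)\le Ca\sqrt{p\log L/T}$.*

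*Proof.* For $0<u\le1$, the functions $g(\theta,\cdot)$ have a uniform $au$-cover of size $\mathcal N(u)\le(2L/u)^p$. The entropy integral bound (van der Vaart and Wellner 1996, Theorem 2.14.1) gives
$$\mathrm{Dev}(g)\le CaT^{-1/2}\int_0^1\sqrt{1+\log\mathcal N(u)}\,du.$$
The integral is $O(\sqrt{p\log L})$. ■

*Proof of Remark 1.* With independent demands, the sample average of $W(\theta,\cdot)$ depends on $nT$ independent variables, each of which changes it by at most $1/T$. By the bounded differences inequality, it is sub-Gaussian with variance proxy $O(n/T)$. A grid of mesh $1/T$ has $e^{O(n\log T)}$ points and approximates $W$ within $O(n/T)$. Hence $\mathrm{Dev}(W)=O(n\sqrt{\log T/T})$, and (3) applies. ■

### A.3. Proof of Theorem 1(i)

Let $B$ be the node-link incidence matrix. Put $a_j=\Delta\theta_j$ and $a_i=\theta_iX_i$. For link flows $D$ and node prices $u$, both with entries in $[0,1]$, define
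$$\Phi(D,u)=\sum_eD_e+\sum_vu_v\big(a_v-(BD)_v\big).\tag{4}$$
Minimizing over $u$ subtracts the total overload of the nodes. Deleting at most that much flow makes $D$ feasible. Every feasible flow has entries at most $1$. Thus the saddle value of $\Phi$ is $W(\theta,X)$.

The map $F(D,u)=(B^\top u-\mathbf 1,\ a-BD)$ is $\sqrt{2\Delta}$-Lipschitz in the Euclidean norm. Let $\Pi$ clip coordinates to $[0,1]$, and let $\gamma=1/(2\Delta)$. Starting from $z_1=0$, run $k$ extragradient steps:
$$z_r'=\Pi(z_r-\gamma F(z_r)),\qquad z_{r+1}=\Pi(z_r-\gamma F(z_r')).$$
We use the guarantee of Nemirovski (2004). For a convex-concave saddle problem with an $L$-Lipschitz map $F$ and $\gamma\le1/(\sqrt2L)$, the average $\bar z$ of $z_1',\dots,z_k'$ has duality gap at most $\max_z\|z-z_1\|_2^2/(2\gamma k)$. There are $O(n)$ coordinates, so for every $\theta$ and $X$,
$$|W(\theta,X)-\Phi(\bar z)|\le Cn/k.$$

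Each of the $2k$ updates passes information only between incident nodes and links. Hence each of the $O(n)$ summands of (4), evaluated at $\bar z$, depends on at most $(\Delta+1)^{2k+2}$ coordinates of $\theta$.

Suppose $\theta$ changes by at most $\eta$ in each coordinate. If all earlier iterates change by at most $\delta$, the next one changes by at most $\delta+\gamma\Delta(\delta+\eta)\le2\delta+\eta$. So all iterates change by at most $4^k\eta$. Each summand is therefore $C4^k$-Lipschitz, and it is bounded by $\Delta$. Lemma 2 yields
$$\frac{\mathrm{Dev}(W)}n\le\frac Ck+C\sqrt{\frac{k(\Delta+1)^{2k+2}}T}.$$
Take $k=\lceil\log T/(4\log(\Delta+1))\rceil$ and apply (3). ■

### A.4. Proof of Theorem 1(ii)

*The core.* Let $k=\lceil\log_2T\rceil$, $Z=\mathbb F_2^k$ and $M=2^k$. A *state* is a function $x:Z\to\mathbb F_2$. Let $\delta_z$ be the indicator of $z$, and define $(\tau_zx)(z')=x(z'+z)$. We use the conjugation identity of the lamplighter group,
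$$\tau_z(\tau_zx+\delta_0)=x+\delta_z.\tag{5}$$

There are layers $0,\dots,\ell$, where $\ell=2k+1$. Each layer has one plant for each of the $2^M$ states. Plants in layers $0$ and $\ell$ are *end* plants, and the others are *interior*. Each interior plant has a local product linked only to it.

Every other product is an edge linked to two plants in consecutive layers. Let $e_1,\dots,e_k$ be the unit vectors of $Z$. For $1\le r\le k$, at transitions $r$ and $k+1+r$, state $x$ is joined to $x$ and to $\tau_{e_r}x$. At transition $k+1$, it is joined to $x+\delta_0$. Thus we may take $\Delta_0=5$.

The *calibration* scenario has unit demand for every local product. *Scenario $z$* has unit demand for all edges of transition $k+1$, and for the edges from $x$ to $\tau_{z_re_r}x$ at transitions $r$ and $k+1+r$. These edges form $2^M$ disjoint paths that cover all plants. By (5), the path from $(x,0)$ ends at $(x+\delta_z,\ell)$.

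Let $Y$ be the calibration with probability $1/2$, and otherwise a uniformly random scenario $z$. Interior plants have weight $1$. End plant $j$ has weight $\frac12+\eta\xi_j$, where the $\xi_j$ are independent and uniform on $[0,1]$, and $\eta\in(0,\frac12]$ is chosen below.

Let $\mathcal E$ be the event that at most $2\pi T$ samples are regular, and that the calibration and at least one scenario $z$ are sampled. Its probability tends to one.

*The optimal solution on $\mathcal E$.* First take $\eta=0$. The objective is then half the total capacity plus half the interior capacity. Calibration forces each interior capacity to be at least $1$. A sampled scenario $z$ forces total capacity to be at least $\ell2^M$.

A feasible profile meets both bounds only if interior capacities are $1$ and the two ends of every sampled path have total capacity $1$. These conditions also suffice. If the ends have capacities $\alpha$ and $1-\alpha$, each edge takes $\alpha$ from its left plant and $1-\alpha$ from its right plant.

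Join two end plants when they are the ends of a sampled path. On each component of this bipartite graph, an optimal solution has a common value $\alpha\in[0,1]$ in layer $0$ and the value $1-\alpha$ in layer $\ell$. The values $\alpha$ can be chosen separately for each component. Each component has equally many plants in the two layers, since any sampled $z$ gives a perfect matching.

There are finitely many sets $\mathcal Y$, and each feasible polyhedron has finitely many vertices. We can therefore fix $\eta>0$ so small that, for all these $\mathcal Y$ and all $\xi$, every perturbed optimum lies in the face just described. For almost every $\xi$, the optimum is then unique. In each component it installs capacity on the side with the smaller sum of the $\xi_j$. Given the sample, these choices are independent fair coins. The optimum is proper, because every product is linked to an interior plant.

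*The loss.* At least half of the scenarios $z$ are unsampled, since $M\ge T$. For such a $z$, the bit $x(z)$ is constant on each component. Hence $(x,0)$ and $(x+\delta_z,\ell)$ lie in different components. Both have zero capacity with probability $1/4$, and their path then loses one unit.

For every sample in $\mathcal E$, the average of $\mathrm{loss}(\hat s)$ over $\xi$ is therefore at least $2^M/16$. Fix a $\xi$ with no ties for which $\mathbf E[\mathrm{loss}(\hat s)\mathbf 1_{\mathcal E}]\ge\mathbf P(\mathcal E)2^M/16$. Since $n_0\le3\ell2^M$, Lemma 1 gives
$$\mathbf E\,\varepsilon(\hat S)\ge\Omega(1/\ell)-O(T^{-1/2})=\Omega(1/\log T).\qquad■$$

### A.5. Proof of Theorem 2(i)

Fix $K\ge1$. For $0\le k\le K$, choose a set $F_k$ of links as in the definition of separability with $v=2^k$. Put $E_k=F_k\cup\dots\cup F_K$. These sets are nested, and $E_k$ has at most $Cn2^{-k/d}$ links.

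Let $W_k$ be the maximum flow after deleting $E_k$. Then $W_0=0$. Each link carries at most one unit, so $0\le W-W_K\le Cn2^{-K/d}$.

For $k\ge1$, write $W_k-W_{k-1}=\sum_Hg_H$, where $H$ ranges over the components left after deleting $E_k$. Here $g_H$ is the flow lost in $H$ when the links of $E_{k-1}$ are also deleted. If $H$ has $a_H$ such links, then $0\le g_H\le a_H$, and $\sum_Ha_H\le Cn2^{-k/d}$.

Each $g_H$ depends on at most $2^k$ coordinates and is $2\Delta2^k$-Lipschitz. Applying Lemma 2 to the components with $a_H\ge1$ gives
$$\frac{\mathrm{Dev}(W)}n\le C2^{-K/d}+\frac C{\sqrt T}\sum_{k=1}^K\sqrt k\;2^{k(1/2-1/d)}.$$
For $d\le2$, take $2^K=\Theta(T)$. The sum is bounded if $d<2$, and is $O(\log^{3/2}T)$ if $d=2$. For $d>2$, the sum is of the order of its last term, and we take $2^K=\Theta(T/\log T)$. In each case (3) gives the stated bound. ■

### A.6. Proof of Theorem 2(ii)

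**Step 1: The code.** The following lemma records standard properties of a Reed–Muller subcode. Sums of bits are taken modulo $2$.

**Lemma 3.** *Let $\nu\ge2$ and $Q=2^r\ge2\nu$. There is a binary linear code with $L=rQ^\nu$ coordinates, of which $M=\lfloor Q/\nu\rfloor^\nu$ are message coordinates that can take arbitrary values, with these properties.*

*(a) The coordinates can be ordered, message coordinates first, so that each other coordinate $x$ equals the sum of a fixed set $N(x)$ of earlier ones. The sets $N(x)\cup\{x\}$ can be split into at most $\nu Q^2r^2+1$ families of disjoint sets.*

*(b) Each message coordinate $z$ has at least $Q^{\nu-1}$ disjoint recovery sets. These avoid $z$, and the bits in each sum to the bit at $z$.*

*Proof.* Choose $H\subset\mathbb F_Q$ of size $\lfloor Q/\nu\rfloor$. Extend a message $\sigma:H^\nu\to\{0,1\}$ to the polynomial $\varphi$ of degree less than $|H|$ in each variable. Fix an $\mathbb F_2$-basis of $\mathbb F_Q$ whose first element is $1$. The codeword lists the $r$ bits of $\varphi(\omega)$ for every $\omega\in\mathbb F_Q^\nu$. The message coordinates are the first bits at points of $H^\nu$. The other bits at those points are zero, and have $N(x)=\emptyset$.

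Order the points by their number of entries outside $H$. If $\omega$ has such an entry, interpolate along that axis. This expresses $\varphi(\omega)$ as a fixed linear combination of $|H|$ earlier values. Each bit of $\varphi(\omega)$ is thus a sum of at most $r|H|$ earlier bits.

Each set $N(x)\cup\{x\}$ has at most $Qr$ elements. Each coordinate lies in at most $\nu Qr+1$ of these sets, because a point is used only by points differing from it in one entry. Greedy coloring proves (a).

The total degree of $\varphi$ is at most $Q-\nu\le Q-2$. Since $\sum_{u\in\mathbb F_Q}u^j=0$ for $0\le j\le Q-2$, the values of $\varphi$ sum to zero on every line. Take the lines through a message point, remove that point, and use the first bits. This gives $(Q^\nu-1)/(Q-1)$ disjoint recovery sets. ■

Set $\nu=\lceil\sqrt{\log T}\rceil$. Let $Q$ be the least power of two with $Q\ge2\nu T^{(1-1/d)/\nu}$. Let $k$ be the least even integer with $k^{d-1}\ge4L$. Then $M\ge T^{1-1/d}$ and $Q^\nu\le(4\nu)^\nu T^{1-1/d}$. Consequently,
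$$Q=e^{O(\sqrt{\log T})},\qquad k^{d-1}=O(L),\qquad T^{1/d}\le k\le T^{1/d}e^{O(\sqrt{\log T}\log\log T)},\qquad kM\ge T.\tag{6}$$

**Step 2: The network.** Place a *router plant* at each point of $[k]^{d-1}\times[(2d-2)k]$, where $[k]=\{1,\dots,k\}$. Call the last coordinate the height and the others the column. Each router plant has a local product linked only to it. Each pair of router plants at $\ell_\infty$-distance $1$ shares an *edge product*.

Every permutation of the grid $[k]^{d-1}$ can be performed in $(2d-3)k$ rounds of swaps of disjoint adjacent pairs. This follows from two bounds of Alon et al. (1994) on the number $\mathrm{rt}$ of rounds needed: $\mathrm{rt}\le k$ for a $k$-vertex path, and $\mathrm{rt}(G\times G')\le2\,\mathrm{rt}(G)+\mathrm{rt}(G')$ for Cartesian products.

Hence any disjoint pairs of router plants at a common height $h\le k$ can be joined by vertex-disjoint paths. First go straight up to height $k$. Then perform, one round per level, a permutation that takes each pair to an edge of a fixed perfect matching of the grid. Finally join each pair at the top.

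Since $d\ge3$, the columns can be partitioned into $2\times2\times1\times\dots\times1$ blocks. Assign a separate block to each code coordinate $x$. In that block, at each height $h\le k$, place a *cell* with four further plants, labeled $(a,a')\in\{0,1\}^2$.

A cell has four *ports*. Port $\mathrm{in}(a)$ consists of plants $(a,0)$ and $(a,1)$. Port $\mathrm{out}(a')$ consists of plants $(0,a')$ and $(1,a')$. Each port has two products:

- a *stub*, linked to the two plants of the port;
- a *connector*, linked to those two plants and to one router plant of the block at height $h$. The four ports use different router plants.

A cell *stores* $\alpha\in[0,1]$ if plants $(0,1)$ and $(1,0)$ have capacity $\alpha$ and the other two have capacity $1-\alpha$.

This core is a $d$-dimensional lattice network with $n_0=\Theta(k^d)=T^{1+o(1)}$, and its degrees are bounded in terms of $d$. The lifted instance is also a lattice network, with $j'$ and $j''$ placed at the point of $j$.

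**Step 3: Parity tests.** Let $x_1,\dots,x_q$ be distinct cells at one height, and let $e\in\{0,1\}$. The *test* $(x_1,\dots,x_q;e)$ puts unit demand on:

- the stub of $\mathrm{in}(0)$ at $x_1$, and the stub of $\mathrm{out}(1+e)$ at $x_q$;
- for each $m<q$ and $a\in\{0,1\}$, a *wire*. It consists of the connectors of $\mathrm{out}(a)$ at $x_m$ and $\mathrm{in}(a)$ at $x_{m+1}$, and the edge products of a path between their router plants.

A scenario may contain several tests on disjoint cells at one height. We choose all its paths to be vertex-disjoint, as Step 2 allows. Different tests then share no plants.

**Lemma 4.** *Suppose the router plants have capacity $1$, cells $x_1,\dots,x_{q-1}$ store bits with sum $a$, and $x_q$ stores $\alpha$. Put $e^*=e+a \pmod 2$. The test loses at least $|\alpha-e^*|$ units. If $\alpha=e^*$, it can be served in full.*

*Proof.* A wire has one more product than it has router plants. It can be served in full if one unit is supplied to either connector.

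Start at $\mathrm{in}(0)$ of $x_1$, and follow the plants of positive capacity and the wires. The port label changes by the stored bit at each cell, so this *track* reaches $\mathrm{in}(a)$ of $x_q$.

Consider the two stubs and the $q-1$ wires of the track. Their demand exceeds the capacity of their router plants by $q+1$. Each of the first $q-1$ cells offers them exactly one unit. In $x_q$, they are linked to plants $(a,e)$, $(1+a,1+e)$ and $(a,1+e)$. The first two have capacity $1-|\alpha-e^*|$ each, and the third has capacity $|\alpha-e^*|$. The deficit is therefore $|\alpha-e^*|$.

If $\alpha=e^*$, serve the first stub from the first plant on the track, and each wire of the track from the cell that follows it. Serve the last stub from plant $(1+a,1+e)$ of $x_q$. Serve each remaining wire from the unused plant of the cell that precedes it. ■

**Step 4: Scenarios and weights.** The cells at each height will hold a separate codeword. There are three kinds of scenarios.

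- *Calibration.* One scenario demands a unit of every local product and every in-stub. A second demands a unit of every out-stub.
- *Encoding.* For each height and each family in Lemma 3(a), one scenario runs the tests $(N(x),x;0)$ of that family, with $x$ last.
- *Decoding.* For each height $h$ and message coordinate $z$, scenario $(h,z)$ runs the test $(z;1)$. It also runs a test with $e=1$ on each recovery set of $z$.

With probability $1/2$, $Y$ is uniform over the calibration and encoding scenarios. Otherwise it is uniform over the $kM$ decoding scenarios. Plants $(0,1)$ and $(1,0)$ of message cells have weight $1$. All other core plants have weight $4/5$.

There are at most $2+k(\nu Q^2r^2+1)=T^{1/d+o(1)}$ calibration and encoding scenarios. Let $\mathcal E$ be the event that all of them are sampled and at most $2\pi T$ samples are regular. A union bound gives $\mathbf P(\mathcal E)\to1$.

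**Step 5: The optimal solution on $\mathcal E$.** Let $\sigma_h(z)=1$ if scenario $(h,z)$ is sampled, and $\sigma_h(z)=0$ otherwise. Let $s^\circ$ give each router plant capacity $1$ and store the codeword of $\sigma_h$ at height $h$. It is proper. It serves the calibrations, and by Lemmas 3 and 4 it serves every other sampled scenario.

We claim that $s^\circ$ is the unique optimum of $(\mathrm C_{\mathcal Y})$. Let $s$ be feasible. Calibration gives every router plant, and every port, capacity at least $1$. So every cell has total capacity at least $2$, with equality exactly when it stores some $\alpha$. There are three cases.

- A non-message cell costs at least $8/5$, with equality only if it stores some $\alpha$.
- A message cell with $\sigma_h(z)=0$ costs at least $8/5+(s_{01}+s_{10})/5$. It costs $8/5$ only if it stores $0$.
- For a message cell with $\sigma_h(z)=1$, put $u=(s_{01}+s_{10})/2$. The test $(z;1)$ gives $s_{00}\ge2-2u$, and the port constraints give $s_{11}\ge1-u$. The cell costs at least $2u+\frac{12}5(1-u)^+\ge2$. Equality requires $u=1$ and $s_{00}=s_{11}=0$. The port constraints then force it to store $1$.

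The profile $s^\circ$ attains all these bounds at once, so every optimum does too. Hence every optimum has unit router capacities, has the correct message bits, and stores some value in each remaining cell. Apply Lemma 4 to the encoding tests in the order of Lemma 3(a). By induction, each remaining cell stores its codeword bit. This proves the claim.

**Step 6: The loss.** Since $kM\ge T$, at least half of the decoding scenarios are unsampled on $\mathcal E$. In each of these, every recovery test has the wrong parity and loses at least one unit by Lemma 4. Thus $\mathrm{loss}(s^\circ)\ge Q^{\nu-1}/4$.

Also $n_0=O(kL)=O(krQ^\nu)$. Lemma 1 gives
$$\mathbf E\,\varepsilon(\hat S)\ge\frac1{CkrQ}-\frac C{\sqrt T}.$$
By (6), the first term is at least $T^{-1/d}e^{-O(\sqrt{\log T}\log\log T)}$. It dominates the second for large $T$, because $d\ge3$. ■

### A.7. Proof of Proposition 1

Let $V(S,\lambda,X)$ be the optimal value in Step 1 of Algorithm 1. It is concave in $S$, and $q(t)$ is a supergradient at $S(t)$. Dual prices can be chosen in $[0,\Lambda]$, because truncating them at $\Lambda$ preserves dual feasibility and does not increase the dual objective.

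Let $S^*\in[0,\Delta]^{\mathcal J}$ meet the true targets at cost $\mathrm{OPT}$. Then $\mathbf EV(S^*,\lambda,X)\ge\beta\lambda\cdot\mu$ for all $\lambda\ge0$.

Projected gradient descent with step $T^{-1/2}$, domain diameter $R$ and gradient norms at most $G$ has regret at most $(R^2+G^2)\sqrt T/2$ (Zinkevich 2003). Both updates have $R^2+G^2=O(n)$. Hence
$$\sum_t\big[c\cdot S(t)-\lambda(t)\cdot y(t)\big]\le T\cdot\mathrm{OPT}-\sum_tV(S^*,\lambda(t),X(t))+Cn\sqrt T,$$
$$\Lambda\sum_i\Big(\sum_t\big[\beta X_i(t)-y_i(t)\big]\Big)^+\le\sum_t\lambda(t)\cdot\big(\beta X(t)-y(t)\big)+Cn\sqrt T.$$

Let $\bar y=\frac1T\sum_t\mathbf E[y(t)\mid X(1),\dots,X(t-1)]$. This vector is attainable with capacity $\bar S$: for a new demand $X$, average the $T$ flows that Step 1 selects for $(S(t),\lambda(t),X)$. Put $v_i=(\beta\mu_i-\bar y_i)^+$.

Orthogonality of martingale differences gives $\mathbf E|\bar y_i-\frac1T\sum_ty_i(t)|\le T^{-1/2}$. The same bound holds for the error of the sample mean of $X_i$. Add the two regret inequalities, divide by $T$, and take expectations. Since $\lambda(t)$ is independent of $X(t)$,
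$$\mathbf E\big[c\cdot\bar S+\Lambda|v|\big]\le\mathrm{OPT}+Cn/\sqrt T.\tag{7}$$

Now reserve $a_i=v_i/((1-\beta)b)$ additional units for product $i$ at one of its plants. Its unmet demand lies in $[0,1]$, so this reserve recovers at least the fraction $\min(a_i,1)$ of it. If $v_i>0$, the mean unmet demand is $(1-\beta)\mu_i+v_i$, so the recovered amount has mean at least $v_i$. All targets are then met, and therefore
$$\mathrm{OPT}\le c\cdot\bar S+2|a|=c\cdot\bar S+\Lambda|v|/2.$$
Together with (7), this gives $\mathbf E|v|=O(n/\sqrt T)$. Both claims follow from $\varepsilon(\bar S)\le|v|/(bn)$, inequality (7), and $\mathrm{OPT}\ge\beta bn$. ■
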